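# The gap between Nash equilibria in networks with polynomial cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $N$ users split their traffic over a network whose link costs are polynomials of degree at most $p$ with nonnegative coefficients, the Nash equilibrium can fail to be unique once $p>(3N+1)/(N-1)$. We ask how much the total costs of two equilibria of the same game can then differ. For every such $p$ and $N$ we determine the supremum of their ratio over all directed networks: it is the value of an explicit optimization problem in two variables. It is approached in acyclic networks, with separate terminals for each user, in which one equilibrium is globally optimal and the other multiplies every user's cost by the same factor. The supremum over all $N$ is $6.01$, to two decimals, for the quartic costs used in road traffic, and it is asymptotic to the price of anarchy as $p\to\infty$. In contrast, if the users share a source and a destination and the costs are monomials with a common exponent, then the efficient equilibrium is the only one, for every exponent.

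**Keywords.** Competitive routing; atomic splittable games; multiple equilibria; efficiency.

# 1 Introduction

This paper concerns networks shared by finitely many users, such as carriers or fleet operators. Each controls a substantial amount of traffic and divides it among paths so as to minimize its own cost. The usual prediction of the outcome is a Nash equilibrium. When there are several equilibria, the value of that prediction depends on how far apart they are.

The question of uniqueness is now well understood. Orda, Rom and Shimkin [9] proved uniqueness for parallel links and for identical users, and the topologies that guarantee it are studied in [3, 10]. For general topologies, Altman, Başar, Jiménez and Shimkin [2] considered the costs $a_l\lambda^{p}+b_l$ of the US Bureau of Public Roads (BPR) [13]. They state uniqueness for $p<(3N-1)/(N-1)$, and their computation in fact covers all $p$ below

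$$p_N:=\frac{3N+1}{N-1}.$$

Harks [7] recently characterized the classes of smooth costs, closed under positive affine transformations, that guarantee uniqueness in every network. For BPR costs his condition is $p\le p_N$. Thus the customary exponent $p=4$ is covered for five users but not for six.

These results leave open whether the failure of uniqueness matters. The second equilibrium in [7] comes from a degree argument, which does not locate it. Since $p_N>3$ for all $N$, one might hope that the equilibria of a quartic game have nearly equal costs. The only general bound we know of is the price of anarchy, which compares an equilibrium with the global optimum. Following [5, 6], Roughgarden and Schoppmann [12] showed that for integer degree $p\ge2$ and arbitrarily many users it equals $((1+\sqrt{p+1})/2)^{p+1}$. For infinitesimal users, exact equilibria all have the same cost, and Cheng and Jiang [4] compare them with approximate ones. We have found no work that determines the gap between two exact equilibria with finitely many users.

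We determine the worst-case gap for every $N\ge 2$ and every real $p>p_N$. It grows quickly: with enough users, a quartic game can have a globally optimal equilibrium together with another in which everybody pays six times as much. An efficient equilibrium therefore gives little assurance by itself. This raises the same concern for the efficient equilibrium found in [2] for monomial costs and common terminals. We show that this one is unique for all exponents and all demands.

Our upper bound extends the link-by-link method of [5, 6, 12] by using the equilibrium conditions of both profiles. The extremal pattern, in which one large user gives way to many small ones, is related to the examples of [12], and its infinitesimal form appears in [7, Lemma 2]. Grids that keep users on prescribed routes were used in [1] for a different purpose.

Section 2 describes the model. Section 3 proves the upper bound. Section 4 shows that the bound is tight even when one equilibrium is efficient, and then treats common terminals. Section 5 evaluates the bound. One inequality is proved in the appendix.

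# 2 The model

The network is a finite directed graph with link set $L$. User $i\in\{1,\dots,N\}$ splits a demand $\Lambda_i>0$ among the simple paths from its source $s(i)$ to its destination $d(i)$. In a profile $x$, its flow on link $l$ is $x^i_l$, and the load of the link is $x_l=\sum_i x^i_l$. The cost per unit of flow on $l$ is a finite sum

$$f_l(\lambda)=b_l+\sum_q a_{lq}\lambda^q,\qquad a_{lq}\ge0,\quad b_l\ge 0,\quad 0<q\le p. \tag{1}$$

The exponents need not be integers and may vary from link to link. The individual and total costs, which include the constants $b_l$, are

$$J^i(x)=\sum_l x^i_lf_l(x_l),\qquad J(x)=\sum_iJ^i(x).$$

A profile is *efficient* if it minimizes $J$.

The marginal cost of user $i$ on link $l$ is

$$K^i_l(x)=f_l(x_l)+x^i_lf_l'(x_l),$$

where the last term is read as $0$ if $x_l=0$. It is continuous in $x$. Since $J^i$ is convex in $x^i$, a profile $x$ is a Nash equilibrium if and only if

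$$\sum_l K^i_l(x)\,(z^i_l-x^i_l)\ge0\qquad\text{for every } i \text{ and every feasible } z^i. \tag{2}$$

Equivalently, each user $i$ uses only paths that are shortest for the lengths $K^i_l(x)$.

A *correlated equilibrium* is a random profile in which no user can lower its expected cost by replacing its own flow with a measurable function of that flow. The deviations $x^i\mapsto x^i+\epsilon(z^i-x^i)$, with $\epsilon\downarrow0$, show that (2) then holds in expectation for each fixed $z^i$, as in [12].

We use throughout the abbreviations

$$\kappa=1-\frac1N,\qquad c=1+\frac pN .$$

# 3 The gap between two Nash equilibria

Let $N\ge2$ and $p>p_N$. For $t\ge1$ and real $\sigma$, define

$$W(t,\sigma)=t^p+p\,t^{p-1}\Big(\sigma(1-\sigma)-\frac{(t-1+\sigma)^2}{N-1}\Big), \tag{3}$$

$$M(t,\sigma)=t^{p+1}-(t-1)+p\sigma-W(t,\sigma), \tag{4}$$

$$R(p,N)=\sup\{W(t,\sigma):\ t\ge1,\ M(t,\sigma)<0\}. \tag{5}$$

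The variables describe a link on which one user initially has a unit flow and is alone. That user withdraws $\sigma$, and the others enter in equal amounts until the load is $t$.

The set in (5) is nonempty, since expansion gives

$$M(1+\delta,\delta)=p(p_N-p)\delta^2+O(\delta^3).$$

Also,

$$M\ge(t^p-1)(t-1)-p\sigma(t^{p-1}-1)+pt^{p-1}\sigma^2.$$

If $M<0$, the middle term must outweigh each of the other two. Hence

$$M(t,\sigma)<0\quad\Longrightarrow\quad t>1\ \text{ and }\ \frac{t-1}{p}<\sigma<1-t^{1-p}. \tag{6}$$

**Theorem 1** *Let $N\ge2$ and $p>p_N$. In any network with at most $N$ users and costs (1), any two Nash equilibria $x$ and $y$ satisfy*

$$J(x)\le R(p,N)\,J(y).$$

*The same bound holds for the expected total costs of any two correlated equilibria.*

**Proof:** If there are fewer than $N$ users, pad the flow vectors with zeros. For $\mathbf x,\mathbf y\in\mathbb R^N_+$ with coordinate sums $X$ and $Y$, let

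$$\mathcal W_q(\mathbf x,\mathbf y)=X^qY+q\sum_iX^{q-1}x^i(y^i-x^i),$$

$$\mathcal M_q(\mathbf x,\mathbf y)=(X^q-Y^q)(X-Y)+q\sum_i(X^{q-1}x^i-Y^{q-1}y^i)(x^i-y^i).$$

Write $\mathbf x_l,\mathbf y_l$ for the vectors of user flows on link $l$. Adding to $J(x)$ the inequalities (2) for $x$, with $z=y$, gives

$$J(x)\le\sum_{l,q}a_{lq}\mathcal W_q(\mathbf x_l,\mathbf y_l)+\sum_lb_ly_l. \tag{7}$$

Adding those same inequalities to the ones for $y$, with $z=x$, gives

$$\sum_{l,q}a_{lq}\mathcal M_q(\mathbf x_l,\mathbf y_l)\le0. \tag{8}$$

We combine (7) and (8) using a multiplier $\nu\ge0$. Put $\mu=1+\nu$.

The substitution $1-\sigma=t/N+\kappa u$ turns (3) and (4) into

$$\begin{aligned}W&=t^{p+1}-c\,t^p(t-1)+p\kappa\, t^{p-1}u(1-u),\\ M&=c\,(t^p-1)(t-1)-p\kappa\,(t^{p-1}u-1)(1-u).\end{aligned} \tag{9}$$

Thus $W-\nu M$ is a strictly concave quadratic in $u$. Its maximum, attained at $u=\frac12+\nu/(2\mu t^{p-1})$, is

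$$F(t,\nu)=t^{p+1}-c(\mu t^p-\nu)(t-1)+p\kappa\,\frac{(\mu t^{p-1}-\nu)^2}{4\mu t^{p-1}}. \tag{10}$$

Let $\Phi(\nu)=\sup_{t\ge1}F(t,\nu)$, and note that $\Phi(\nu)\ge F(1,\nu)>1$. The appendix shows that no other flow vectors, and no smaller exponent, give a larger value:

$$\mathcal W_q(\mathbf x,\mathbf y)-\nu\mathcal M_q(\mathbf x,\mathbf y)\le\Phi(\nu)\,Y^{q+1}\qquad(\mathbf x,\mathbf y\in\mathbb R^N_+,\ 0<q\le p). \tag{11}$$

By (7), (8) and (11), we have $J(x)\le\Phi(\nu)J(y)$ for every $\nu\ge0$. For correlated equilibria, draw $x$ and $y$ independently. Then (7) and (8) hold in expectation, and so does this conclusion.

It remains to find $\nu$ with $\Phi(\nu)\le R(p,N)$. We first show that $W-\nu M$ has a unique maximizer. We have

$$\frac{\partial F}{\partial t}=-(p+1)(c\mu-1)t^p+pc\mu\, t^{p-1}+\frac{p(p-1)\kappa\mu}{4}\,t^{p-2}+c\nu-\frac{p(p-1)\kappa\nu^2}{4\mu}\,t^{-p}.$$

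This is negative for large $t$. At $t=1$ it equals

$$p\kappa+\frac{p(p-1)\kappa(\mu^2-\nu^2)}{4\mu}>0.$$

By Descartes' rule, which is valid for real exponents [8], the number of positive zeros is at most the number of sign changes among the coefficients. If $\nu=0$ there is one sign change. If $\nu>0$ there are two, but one zero lies in $(0,1)$, because the expression tends to $-\infty$ as $t\downarrow0$.

In both cases the derivative has exactly one zero $t_\nu$ in $(1,\infty)$, and it changes sign there. Hence $W-\nu M$ has a unique maximizer $(t_\nu,\sigma_\nu)$, which depends continuously on $\nu$. Denote the values of $W$ and $M$ at this point by $W_\nu$ and $M_\nu$.

If $M_\nu\ge0$, then $\Phi(\nu)\le W_\nu\le\Phi(0)$. On the other hand, $\Phi(\nu)\to\infty$ as $\nu\to\infty$, because $M$ takes a negative value. So $M_\nu<0$ for large $\nu$. Let

$$\nu^*=\inf\{\nu\ge0:M_\nu<0\}.$$

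By continuity, $W_{\nu^*}\le R(p,N)$, and either $\nu^*=0$ or $M_{\nu^*}=0$. Therefore $\Phi(\nu^*)=W_{\nu^*}\le R(p,N)$. $\diamond$

The proof also shows that $R(p,N)>1$.

# 4 Coexistence with an efficient equilibrium

We now show that the constant in Theorem 1 cannot be lowered, even for BPR costs and even if one of the equilibria is efficient.

**Theorem 2** *Let $N\ge2$, $p>p_N$ and $R'<R(p,N)$. There is an acyclic network with costs $a_l\lambda^p+b_l$, where $a_l>0$ and $b_l\ge0$, and with $N$ users having equal demands and separate terminals, that has Nash equilibria $x$ and $y$ such that $y$ is efficient and*

$$J^i(x)>R'J^i(y)\qquad\text{for every user } i.$$

**Proof:** Choose $(t,\sigma)$ with $M<0$ and $W>R'$. By (6), $t>1$ and $0<\sigma<1$. After a small perturbation we may assume that

$$\beta:=\frac{t-1+\sigma}{\sigma}=\frac mk$$

for positive integers $m$ and $k$. Put $w=(t-1+\sigma)/(N-1)$.

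*The network.* There are $N$ disjoint boxes, one for each user. The *cells* of box $i$ are indexed by the integer vectors $z$ with $1\le z_j\le n_{ij}$ for $j=1,\dots,N$, where $n_{ii}=k$ and $n_{ij}=m$ for $j\neq i$. Each cell is a link with its own two end nodes and with cost $\lambda^p/k$.

Let $e_j$ be the $j$th unit vector. For each box $i$ and each user $j$, add the following links, called *$j$-connectors*:

- from $s(j)$ to the tail of each cell with $z_j=1$;
- from the head of cell $z$ to the tail of cell $z+e_j$, whenever both cells exist;
- from the head of each cell with $z_j=n_{ij}$ to $d(j)$.

Every connector costs $\epsilon\lambda^p$. Those leading from $s(j)$ into a box $i\ne j$ have an additional constant cost $\tau$. The network is acyclic.

A path from $s(j)$ to $d(j)$ passes through a single box $i$. It contains exactly $n_{ij}+1$ $j$-connectors and at least $n_{ij}$ cells. Call it a *line* of user $j$ if it contains no other connectors, in which case it has exactly $n_{ij}$ cells. User $j$ has $m^{N-1}$ lines in its own box and $km^{N-2}$ lines in each other box. Every cell and every $j$-connector lies on exactly one line of user $j$.

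*The two profiles.* Every user has demand $\Lambda=m^{N-1}$. In $y$, it sends one unit along each of its lines in its own box. In $x$, it sends $1-\sigma$ along each of these lines and $w$ along each of its other lines. This is feasible because $(N-1)km^{N-2}w=\sigma\Lambda$. Every cell has load $1$ in $y$ and load $t$ in $x$.

Fix either profile, a user $j$ and a box. The marginal cost of $j$ is the same on all cells of the box. Apart from $\tau$, which all its paths through the box pay alike, it is also the same on all $j$-connectors of the box. It is nonnegative on the other connectors. The lines are therefore shortest paths through the box, and it suffices to compare lines in different boxes.

For $\epsilon=0$, their marginal lengths are as follows.

| profile | own box | other box |
|---|---|---|
| $x$ | $t^p+pt^{p-1}(1-\sigma)$ | $\beta(t^p+pt^{p-1}w)+\tau$ |
| $y$ | $1+p$ | $\beta+\tau$ |

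By (3), the two lengths in $x$ agree when $\tau=\tau_0$, where

$$\sigma\tau_0=W-t^{p+1}=p\sigma-(t-1)-M.$$

This is positive by (6). In $y$, the own box is then strictly preferred, since

$$\sigma(\beta+\tau_0-1-p)=-M>0.$$

For small $\epsilon>0$, choose $\tau=\tau_0+O(\epsilon)$ so that the two lengths in $x$ still agree. The strict inequalities persist, so $x$ and $y$ are both Nash equilibria.

*The costs.* For each user $j$,

$$J^j(y)=\Lambda+O(\epsilon),$$

$$J^j(x)=\Lambda\big[(1-\sigma)t^p+\sigma(\beta t^p+\tau_0)\big]+O(\epsilon)=\Lambda W+O(\epsilon).$$

The ratio is the same for all users and exceeds $R'$ when $\epsilon$ is small.

Finally, no link carries two users in $y$. The marginal total cost $f_l(y_l)+y_lf_l'(y_l)$ thus equals $K^j_l(y)$ on the links used by $j$, and it is at least $K^j_l(y)$ on all others. So the paths used in $y$ are also shortest for the marginal total cost. Since $J$ is convex, $y$ is efficient. $\diamond$

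**Example.** Take $N=2$, $p=10$, $t=1.1$, $\sigma=0.1$, $k=1$, $m=2$ and $\epsilon=0$. Each user has demand $2$ and two parallel links of cost $\lambda^{10}$. It may also cross the other user's two links in series, at an extra cost $\tau\approx9.196$. In one equilibrium each user keeps to its own links and pays $2$. In another, each diverts $0.2$ units and pays about $7.55$.

Suppose next that all users have the same source and destination, and that $f_l(\lambda)=a_l\lambda^p$ with $a_l>0$. Let $\bar\lambda$ be the optimal vector of loads, and let $\alpha_i=\Lambda_i/\sum_j\Lambda_j$. Theorem 2 of [2] states that $y^i_l=\alpha_i\bar\lambda_l$ is a Nash equilibrium for every $p>0$. In this setting there is no gap at any exponent.

**Theorem 3** *Let the users have a common source and destination and arbitrary demands, and let $f_l(\lambda)=a_l\lambda^p$ with $a_l>0$ and $p>0$. Then the efficient profile $y^i_l=\alpha_i\bar\lambda_l$ is the only Nash equilibrium, and every correlated equilibrium equals it almost surely.*

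**Proof:** We weight the users as in Rosen [11], choosing the weights $1/(1+p\alpha_i)$. For a profile $x$, let

$$Q_l=\frac1{a_l}\sum_i\frac{(K^i_l(x)-K^i_l(y))(x^i_l-y^i_l)}{1+p\alpha_i}.$$

If $x$ is a Nash or correlated equilibrium, then (2) for $x$ and for $y$ gives $\mathbb E\sum_la_lQ_l\le0$. It is therefore enough to show that $Q_l>0$ whenever $\mathbf x_l\ne\mathbf y_l$.

Write $X=x_l$, $Y=\bar\lambda_l$, $\Delta=X-Y$ and $x^i_l=\alpha_iX+\gamma_i$, so that $\sum_i\gamma_i=0$. If $X=0$, then $Q_l=Y^{p+1}>0$. Otherwise,

$$\frac{K^i_l(x)-K^i_l(y)}{a_l}=(1+p\alpha_i)(X^p-Y^p)+pX^{p-1}\gamma_i,$$

and hence

$$Q_l=(X^p-Y^p)\Delta+X^{p-1}\sum_i\frac{p\,\gamma_i(\gamma_i+\alpha_i\Delta)}{1+p\alpha_i}. \tag{12}$$

If $\Delta=0$, this is positive because some $\gamma_i\neq0$. Assume $\Delta\ne0$. We have $\gamma_i(\gamma_i+\alpha_i\Delta)\ge-\alpha_i^2\Delta^2/4$ and $\sum_ip\alpha_i^2/(1+p\alpha_i)\le\min(p,1)$. Therefore

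$$Q_l\ge\Delta^2\Big(\frac{X^p-Y^p}{X-Y}-\frac{\min(p,1)}4X^{p-1}\Big).$$

If $p\ge1$, the difference quotient is at least $X^{p-1}$, by convexity. If $p<1$ and $Y\le4X$, it is at least $p(4X)^{p-1}>pX^{p-1}/4$. In both cases $Q_l>0$.

If $p<1$ and $Y>4X$, use $\alpha_i\gamma_i/(1+p\alpha_i)\le x^i_l$ in (12). This gives

$$Q_l\ge|\Delta|\big(Y^p-(1+p)X^p\big)>0,$$

since $4^p>1+p$. $\diamond$

**Remark.** For $p>3$, the assumption of common terminals cannot be dropped. Start from a network of Theorem 2 and remove the constants $\tau$. Let the connectors from $s(j)$ to the other boxes start instead at a new node $s'(j)$. Join $s(j)$ to $s'(j)$ by a link of cost $a\lambda^p$, and add a user who ships a demand $D$ between these two nodes.

Choose $a$ so that the marginal cost of $j$ on the new link is $\tau$ in $x$. In $y$ it then tends to $\tau$ as $D\to\infty$, so both profiles remain equilibria for large $D$. No link is shared in $y$, so $y$ is efficient as before. The profile $x$ is not efficient, because it has different loads and $J$ is strictly convex in the loads.

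# 5 Computation of the gap

By Theorems 1 and 2, $R(p,N)$ is exactly the supremum of the ratio of two equilibrium costs. As $N$ grows, $W$ increases and $M$ decreases. Hence, for $p>3$, $R(p,N)$ increases to a limit $R(p,\infty)$, which is given by (3)–(5) with the term in $1/(N-1)$ deleted.

We first describe the two ends of the range of exponents.

**Corollary 1** *Let $N\ge2$, $p>p_N$, and*

$$r=\frac12\Big(1+\sqrt{\frac{N(p+1)}{N+p}}\Big).$$

*(i) For fixed $N$, $R(p,N)\to1$ as $p\downarrow p_N$.*

*(ii) $R(p,N)\le r^{p+1}$, and $R(p,N)/r^{p+1}\to1$ as $p\to\infty$, uniformly in $N$.*

**Proof:** (i) Minimizing $M$ over $u$ in (9), we see that $M<0$ requires

$$c(t^p-1)(t-1)<p\kappa\,\frac{(t^{p-1}-1)^2}{4t^{p-1}}.$$

Now $t^{p-1}-1$ is at most $\frac{p-1}p(t^p-1)$, and it is also at most $(p-1)t^{p-2}(t-1)$. Hence $t<\kappa(p-1)^2/(4c)$. This bound tends to $1$ as $p\downarrow p_N$. By (6), the set in (5) then shrinks to the point $(1,0)$, where $W=1$.

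(ii) The number $r$ satisfies $c\,r(r-1)=p\kappa/4$ and $c(2r-1)^2=p+1$. By (9),

$$W\le\psi(t):=t^{p+1}+c\,t^{p-1}(r-t)(r+t-1),$$

with equality at $u=1/2$. If $M<0$, then (4) and (6) give $W>t^{p+1}$, so $t<r$. On $[1,r]$ we have

$$\psi'(t)\ge t^{p-1}\big[(p+1)t-c(2t-1)\big]\ge0.$$

Thus $W\le\psi(r)=r^{p+1}$.

For the lower bound let $p>7$, so that $r\ge7/6$ for every $N\ge2$. Take $t=r-p^{-2}>1.1$ and $u=1/2$. Then $\sigma\le1/2$ and $W-t^{p+1}\ge p^{-2}t^{p-1}$. By (4),

$$M\le \frac p2-p^{-2}(1.1)^{p-1},$$

which is negative for large $p$. For such $p$,

$$R(p,N)\ge t^{p+1}\ge r^{p+1}(1-p^{-2})^{p+1}. \qquad\diamond$$

Letting $N\to\infty$ shows that $R(p,\infty)$ is asymptotic to the price of anarchy $((1+\sqrt{p+1})/2)^{p+1}$ of [12]. For large degrees, almost the entire worst-case loss can thus occur in a game whose optimum is itself an equilibrium.

**Corollary 2** *For quartic costs, $6.006<R(4,\infty)<6.014$.*

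**Proof:** At $(t,\sigma)=(1.384,\,0.328)$ we have $W=6.00625\ldots$ and $M<-0.0003$. This gives the lower bound.

For the upper bound, $W\le W-9M\le F(t,9)$ on the set in (5). With $c=\kappa=1$, formula (10) reads

$$F(t,9)=-9t^5+10t^4+10t^3+9t-27+8.1\,t^{-3}.$$

As in the proof of Theorem 1, this function has a single critical point on $[1,\infty)$. Its derivative is positive at $1.38$ and lies in $(-0.11,0)$ at $1.39$. It is concave between these two points, and $F(1.39,9)<6.0125$. Its maximum is therefore below $6.0125+0.0011<6.014$. $\diamond$

The following rounded values come from evaluating (5) numerically.

| $N$ | 6 | 10 | 20 | 100 | $\infty$ |
|---|---|---|---|---|---|
| $R(4,N)$ | 1.41 | 2.54 | 3.86 | 5.48 | 6.01 |

| $p$ | 4 | 5 | 6 | 8 |
|---|---|---|---|---|
| $R(p,\infty)$ | 6.01 | 19.6 | 57.9 | 497 |
| price of anarchy [12] | 11.1 | 26.3 | 66.9 | 512 |

# 6 Conclusion

For costs of the form (1), we have found the worst-case ratio between the total costs of two equilibria, for every number of users and every degree above the uniqueness threshold. With quartic costs, six users are enough for a gap of forty percent, and many users can produce a factor of six. A pricing scheme that makes the optimum an equilibrium should therefore also rule out other equilibria. Monomial prices with a common exponent do so when the users share their terminals.

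We have not determined the exact gap in two intermediate settings: common terminals with constants $b_l$ allowed, and monomial costs with different terminals. Theorem 1 gives an upper bound in both.

# 7 Appendix

We prove (11). Both sides are continuous and homogeneous of degree $q+1$ in $(\mathbf x,\mathbf y)$. We may therefore assume that $Y=1$ and $X=t>0$. Put

$$G=\mathcal W_q-\nu\mathcal M_q,\qquad Z=t^q,\qquad A=\mu t^{q-1}.$$

Write $x^i=t/N+\xi_i$ and $y^i=1/N+\eta_i$. The coordinates of $\xi$ and of $\eta$ sum to zero, so

$$G=P_q(t)+q\langle A\xi-\nu\eta,\ \eta-\xi\rangle,$$

where

$$\begin{aligned}P_q(t)&=Z-\nu(Z-1)(t-1)-\frac qN(\mu Z-\nu)(t-1)\\&=Z\Big(1-\frac qN(t-1)\Big)-\nu\Big(1+\frac qN\Big)(Z-1)(t-1).\end{aligned} \tag{13}$$

Since the flows are nonnegative, $|\xi|^2=\kappa u^2$ and $|\eta|^2=\kappa v^2$ for some $0\le u\le t$ and $0\le v\le1$. The Cauchy–Schwarz inequality gives

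$$G\le P_q(t)+q\kappa S,\qquad S=(Au-\nu v)(v-u).$$

Maximizing $S$ over $u$, or over $v$ when $\nu>0$, gives respectively

$$S\le\frac{(A-\nu)^2}{4A},\qquad S\le\frac{t^2(A-\nu)^2}{4\nu}. \tag{14}$$

Let $h(A)=\max(A-\nu,0)^2/(4A)$, which is nonnegative and nondecreasing. Define

$$F_q(t)=P_q(t)+q\kappa\,h(\mu t^{q-1}),\qquad t\ge1.$$

Then $F_p(t)=F(t,\nu)$. Increase $q$ while keeping $Z=t^q\ge1$ fixed. Neither $t-1$ nor $q(t-1)$ increases, and $\mu t^{q-1}=\mu Z/t$ does not decrease. The first line of (13) then yields

$$F_q(t)\le F_p(t^{q/p})\le\Phi(\nu)\qquad(t\ge1,\ 0<q\le p). \tag{15}$$

In particular, $\Phi(\nu)\ge F_q(1)=1+q\kappa/(4\mu)$. It suffices to bound $G$ by $1$ or by some value of $F_q$ on $[1,\infty)$.

For $t<1$ we shall also use

$$P_q(t)\le1-\nu\Big(1+\frac qN\Big)(1-Z)(1-t)\le1. \tag{16}$$

This follows from (13) and $Z(1+q(1-t))\le(te^{1-t})^q\le1$.

*Case 1: $t\ge1$ and $A\ge\nu$.* The first bound in (14) gives $G\le F_q(t)$.

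*Case 2: $t\ge1$ and $A<\nu$.* Put $\omega=\nu(t-1)$. Since $A\ge\mu/t$, we have $0<\nu-A\le(\omega-1)/t$. By (14),

$$S\le\frac{(\omega-1)^2}{4\nu t}\le(\omega-1)\frac{t-1}t.$$

Moreover, $q(t-1)/t\le\ln Z\le Z-1$. Hence

$$G\le Z-\omega(Z-1)+(\omega-1)(Z-1)=1.$$

*Case 3: $t<1$, $q\ge1$ and $A\ge\nu$.* Here $A\le\mu$, so $S\le h(A)\le h(\mu)$. By (16), $G\le F_q(1)$.

*Case 4: $t<1$, $q\ge1$ and $A<\nu$.* This forces $q>1$ and $\nu>0$. Put $T=1/t$, $B=T^{q-1}>1$ and

$$H=q\kappa\frac{(B-1)^2}{4B}-\Big(1+\frac qN\Big)(T^q-1)(T-1).$$

We have $0<\nu-A\le\nu(1-t^{q-1})$. The second bound in (14), together with (16), gives

$$G\le1+\nu t^{q+1}H.$$

If $H\le0$, we are done. Suppose that $H>0$. Since

$$\frac{B+1}{B-1}\ge \frac{B}{B-1}\ge \frac{T^q}{T^q-1},$$

it follows that

$$q\kappa\frac{B^2-1}{4B}\ge\frac qN\,T^q(T-1).$$

Also,

$$h(\mu B)=\frac{(\mu(B-1)+1)^2}{4\mu B}\ge\nu\frac{(B-1)^2}{4B}+\frac{B^2-1}{4B}.$$

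These two inequalities and the second line of (13) give

$$F_q(T)\ge T^q+\nu H\ge1+\nu t^{q+1}H\ge G.$$

*Case 5: $t<1$ and $q<1$.* Here $A>\nu$. If $u\ge v$, then $S\le0$, and $G\le1$ by (16).

Otherwise put $\theta=v-u>0$ and $\delta=1-t$. Since $(t^{q-1}-1)u\le Z-t\le\delta$, we have

$$Au-\nu v\le\mu u+\mu\delta-\nu v\le1+\mu\delta-\mu\theta.$$

Consequently,

$$S\le\frac{(1+\mu\delta)^2}{4\mu}\le\frac1{4\mu}+\delta+\nu\delta^2.$$

By concavity, $Z\le1-q\delta$, so (13) gives

$$P_q(t)\le Z+\frac{q\delta}N-\nu(1-Z)\delta\le1-q\kappa\delta-q\nu\delta^2.$$

Therefore $G\le1+q\kappa/(4\mu)=F_q(1)$.

The five cases are exhaustive, and (15) completes the proof of (11). $\diamond$
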